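# Aligned, Oblique and Broadside Optimal Positions of a Flat Blade in a Uniform Convection-Diffusion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal angle of a single rigid blade in a planar convection-diffusion problem with a constant velocity field. The cost is the squared $L_2$-norm of the boundary flux, averaged over a window of half-width $\delta$. For a flat blade in the whole plane and every Péclet number Pe, complete averaging makes the aligned position the unique optimum. For sufficiently small $\delta$, however, alignment is the worst choice and the broadside position is the unique optimum. As $\mathrm{Pe}\to\infty$, both transitions are located: alignment is lost at $\log(1/\delta)\sim\frac{\pi(\pi+2)}{\pi-2}\mathrm{Pe}$, and broadside is reached at $\log\log(1/\delta)\sim\mathrm{Pe}/2$. Finally, the same reversal is proved for sufficiently thin elliptic blades in sufficiently large discs, without any smoothing.

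*Mathematics Subject Classification.* 49K20, 35J25, 45E10.

*Key words and phrases.* Convection-diffusion problems, optimal orientation, boundary flux, Wiener–Hopf method.

## 1. Introduction

This work starts from two numerical observations of Tonn, Urban and Volkwein [8]. In a simplified model of a ship propeller, they rotate blades $B$ in a prescribed velocity field so as to minimize $\frac12\int_{\partial B}|F(\partial_nu)|^2$. Here $u$ solves a convection-diffusion equation and $F$ is a smoothing operator, in their experiments a moving average on the scale of the mesh. They find that the optimized blades align with the velocity field, and that replacing $F$ by the identity hardly changes the behavior of the method.

We ask *whether the optimal blade does align, and whether the answer depends on $F$*. For one flat blade in a constant field, the answer depends on $F$ as strongly as it could: changing only the averaging window exchanges the best and the worst angle, at every Péclet number (Theorem 2.1). For large Péclet numbers we find the thresholds between aligned, oblique and broadside optima (Theorem 2.2). The reversal persists for thin smooth blades in large bounded domains, which belong to the setting of [8] (Theorem 6.1).

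The state equation itself is classical. Choi, Margetis, Squires and Bazant [2] give accurate expansions of the flux to an absorber in a potential flow; see [4] for several bodies. There the flow is deflected by the body, and conformal mapping always leads to aligned strips. An inclined blade in a prescribed field leads instead to the equation of diffraction by a strip at imaginary wave number. Its solution by successive reflections goes back to Schwarzschild [6], and the coupled Wiener–Hopf equations are described in [5]. Differential equations and embedding formulas for it are found in [3, 9, 7, 1], and [1] also proves positivity properties. Sections 3.1 and 3.2 are a version of this theory, for which we claim no novelty.

The new ingredient is a differential inequality for the squared intensity of the flux singularity at a tip. It implies that the sum of the squared intensities at the two tips strictly increases as the blade turns into the flow. The leading terms of the two tips cancel in the variation of this sum at large Péclet numbers, so the semi-infinite approximation cannot decide its sign. We know of no earlier result on this monotonicity or on the location of the optimal angles.

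Section 2 states the problem and the main results. The flux is represented in Section 3, and the inequality for the tips is proved in Section 4. Section 5 determines the optimal angles, and Section 6 treats smooth blades.

## 2. Problem formulation

### 2.1. Preliminaries and notation

We fix the blade $B=[0,1]\times\{0\}$ and rotate the velocity field,
$$b=2k(\cos\mu,\sin\mu),\qquad \mathrm{Pe}=2k>0,\qquad a=k\cos\mu,\qquad \tau=k-a .$$
By symmetry it suffices to take $\mu\in D_{\rm ad}=[0,\pi/2]$. The blade is *aligned* for $\mu=0$, *broadside* for $\mu=\pi/2$, and *oblique* otherwise.

Positive constants $c,C$, and the constants in $O(\cdot)$, depend only on a fixed lower bound $k_0>0$ for $k$.

### 2.2. The state equation

The state is the continuous solution of
$$-\Delta u+b\cdot\nabla u=0\ \text{ in }\mathbb R^2\setminus B,\qquad u=0\ \text{ on }B,\qquad u\to1\ \text{ at infinity}.\tag{2.1}$$
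It is unique by the maximum principle. We write $u=1-e^{b\cdot\mathbf x/2}w$, so that $-\Delta w+k^2w=0$, and look for a density $s$ with
$$w(\mathbf x)=\frac1\pi\int_0^1K_0\big(k|\mathbf x-(t,0)|\big)e^{-at}s(t)\,dt,\qquad w(x,0)=e^{-ax}\quad(0<x<1).\tag{2.2}$$
This density is constructed in Proposition 3.3. The decay of the Bessel function $K_0$ gives $u=1+O(|\mathbf x|^{-1/2})$. By the jump relations, the derivative along the normal pointing away from the blade is
$$\partial_nu(x,\pm0)=s(x)\mp k\sin\mu .\tag{2.3}$$

### 2.3. The optimal control problem

The two faces form a closed curve $\partial B$ of length 2. For $0<\delta\le1$, let $F_\delta$ be the average over the centered arc of length $2\delta$. Up to normalization, this is the operator used in [8, Section 7]. In particular, $F_1$ is the mean over $\partial B$. We consider
$$\min_{\mu\in D_{\rm ad}}J_\delta,\qquad J_\delta=\frac12\int_{\partial B}|F_\delta\,\partial_nu|^2,$$
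which is the cost of [8] without its Tikhonov term. We put $\Lambda=\log(1/\delta)$.

Extend functions on $(0,1)$ evenly and 2-periodically, and set $\langle f,g\rangle_\delta=\int_0^1F_\delta f\,F_\delta g\,dx$. The two terms in (2.3) have opposite parity on $\partial B$. Hence
$$J_\delta=\langle s,s\rangle_\delta+\vartheta_\delta(k^2-a^2),\qquad \max\{0,1-2\delta\}\le\vartheta_\delta\le1,\tag{2.4}$$
where $\vartheta_\delta$ depends only on $\delta$.

**Theorem 2.1.** *Let $k\ge k_0>0$.*

1) *$J_1$ is strictly increasing in $\mu\in D_{\rm ad}$.*

2) *There is $C=C(k_0)$ such that $J_\delta$ is strictly decreasing in $\mu\in D_{\rm ad}$ whenever $\Lambda\ge Ck^{7/2}e^k$.*

For the second result, let
$$\lambda_*=\frac{\pi(\pi+2)}{\pi-2}\approx14.15,\qquad \Phi(y)=(\operatorname{erf}\sqrt y)^2+\frac{e^{-y}\operatorname{erf}\sqrt y}{\sqrt{\pi y}} .$$

**Theorem 2.2.** *For every $\varepsilon\in(0,\frac12)$ there is $\mathrm{Pe}_0$ such that the following holds for $\mathrm{Pe}\ge\mathrm{Pe}_0$ and $\delta\in(0,1]$.*

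1) *If $\Lambda\le(\lambda_*-\varepsilon)\mathrm{Pe}$, the aligned position is the unique minimizer.*

2) *If $(\lambda_*+\varepsilon)\mathrm{Pe}\le\Lambda\le e^{(1/2-\varepsilon)\mathrm{Pe}}$, every minimizer is oblique, and the aligned position is a strict local maximizer.*

3) *If $\Lambda\ge e^{(1/2+\varepsilon)\mathrm{Pe}}$, the broadside position is the unique minimizer.*

*Moreover, if $\mathrm{Pe}\to\infty$ and $\Lambda/\mathrm{Pe}\to\lambda\in(\lambda_*,\infty)$, all minimizers satisfy $\mu^*\sim2\sqrt{\tau_\lambda/\mathrm{Pe}}$, where $\tau_\lambda$ is the unique positive zero of*
$$\Theta_\lambda(\tau)=1+\int_0^1\Phi(\tau x)\,dx-\frac\lambda\pi\big(1-\Phi(\tau)\big).$$

## 3. Representation of the flux

### 3.1. The edge function

Define
$$\omega(r)=\frac{e^{-r}}\pi\sqrt{\frac{r-k}{r+k}},\qquad (Hf)(z)=\int_k^\infty\frac{\omega(r)f(r)}{r+z}\,dr .$$
By Hilbert's inequality, $H$ has norm at most $e^{-k}$ on $L_2((k,\infty),\omega\,dr)$. Thus $\varphi=\sum_{j\ge0}H^{2j}1$ and $\psi=\sum_{j\ge0}H^{2j+1}1$ are positive and satisfy
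$$\varphi=1+H\psi,\qquad\psi=H\varphi .\tag{3.1}$$
These formulas extend them holomorphically to $\mathbb C\setminus(-\infty,-k]$. The densities $\omega\varphi$ and $\omega\psi$ are Hölder continuous, vanish at $k$ and decay exponentially. By the Plemelj–Privalov theorem, $\varphi$ and $\psi$ are continuous up to both sides of the cut, and $\varphi-1$ and $\psi$ are uniformly $O(1/|z|)$ for fixed $k$. On the cut, $\operatorname{Im}Hf(-r\pm i0)=\mp\pi\omega(r)f(r)$.

**Lemma 3.1.** *On $\mathbb C_k=\mathbb C\setminus\{r\in\mathbb R:|r|\ge k\}$,*
$$\varphi(z)\varphi(-z)-\psi(z)\psi(-z)=1.\tag{3.2}$$
*For $r\ge0$ we have $\psi(r)<\varphi(r)$ and*
$$\psi(r)\le\frac{Ce^{-k}}{\sqrt k\,(r+k)},\qquad\varphi(r)-1\le\frac{Ce^{-2k}}{\sqrt k\,(r+k)},\qquad\psi(0)\ge ck^{-3/2}e^{-k}.\tag{3.3}$$

*Proof.* Partial fractions give $Hf(z)\,Hf(-z)=H(fHf)(z)+H(fHf)(-z)$. Taking $f=\psi$ and $f=\varphi$ shows that both $\varphi(z)\varphi(-z)-1$ and $\psi(z)\psi(-z)$ equal $H(\varphi\psi)(z)+H(\varphi\psi)(-z)$. This is (3.2).

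In the closed right half-plane, $\operatorname{Re}\varphi\ge1$ and $\psi/\varphi\to0$ at infinity. On the imaginary axis, (3.2) gives $|\psi/\varphi|<1$. The maximum modulus principle yields $\psi(r)<\varphi(r)$.

Finally, $\int\omega\le Ck^{-1/2}e^{-k}$. The two series therefore give $\int\omega\varphi\le Ck^{-1/2}e^{-k}$ and $\int\omega\psi\le Ck^{-1/2}e^{-2k}$, which proves the upper bounds. The lower bound follows from $\psi(0)\ge\int_k^{k+1}\omega(r)r^{-1}dr$. $\square$

We shall use Cauchy's formula in the following form. Let $f$ be holomorphic in $\mathbb C_k$, real on $(-k,k)$, continuous up to the cuts and $O(|z|^{1/2})$ at infinity. With $[f]_\pm(r)=\frac1\pi\operatorname{Im}f(\pm r+i0)$,
$$f(z)=f(0)+\int_k^\infty[f]_+\Big(\frac1{r-z}-\frac1r\Big)dr-\int_k^\infty[f]_-\Big(\frac1{r+z}-\frac1r\Big)dr .\tag{3.4}$$
If $f=O(|z|^{-1/2})$, the formula holds with $f(0)$ and both terms $1/r$ omitted.

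The *edge function* is
$$P=f_1+e^{-z}f_2,\qquad f_1(z)=\sqrt{k+z}\,\varphi(-z),\qquad f_2(z)=\sqrt{k-z}\,\psi(z).\tag{3.5}$$

**Lemma 3.2.** *Put $\alpha(r)=\frac1\pi\sqrt{r-k}\,\varphi(r)$ and $\beta(r)=\frac1\pi\sqrt{r-k}\,\psi(r)$. Then $P$ extends to an entire function, and*
$$P(z)=P(0)+\int_0^1(1-e^{-zt})\nu(t)\,dt,\qquad\nu(t)=\int_k^\infty\big(\alpha(r)e^{-rt}+\beta(r)e^{-r(1-t)}\big)dr .\tag{3.6}$$
*It is increasing on $\mathbb R$ and positive on $[-k,\infty)$, and $P(0)\ge\sqrt k$.*

*Proof.* By (3.1),
$$[f_1]_+=e^{-r}\beta,\qquad[f_1]_-=\alpha,\qquad[f_2]_+=-\beta,\qquad[f_2]_-=-e^{-r}\alpha .$$
Applying (3.4) to $f_1$ and $f_2$ gives
$$P(z)=\text{const}+\int_k^\infty\alpha\Big(\frac1r-\frac{1-e^{-r-z}}{r+z}\Big)dr-\int_k^\infty\beta\,\frac{e^{-z}-e^{-r}}{r-z}\,dr .$$
The two quotients containing $z$ are the integrals over $0<t<1$ of $e^{-zt}e^{-rt}$ and $e^{-zt}e^{-r(1-t)}$. Subtracting the value at $z=0$ proves (3.6). The other claims follow from $\nu>0$ and from (3.5) at $z=-k$ and $z=0$. $\square$

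### 3.2. The flux

For $|a|\le k$ we write
$$p=P(a),\qquad q=P(-a),\qquad N_a(x)=\int_x^1e^{at}\nu(t)\,dt .$$

**Proposition 3.3.** *Equation (2.2) is solved by the positive function*
$$s(x)=pq+pN_a(x)+qN_{-a}(1-x).\tag{3.7}$$

*Proof.* By continuity we may assume $|a|<k$. Fubini's theorem and (3.6) give
$$T(z):=\int_0^1e^{-(z+a)x}s(x)\,dx=\frac{pP(z)-qe^{-z-a}P(-z)}{z+a}.$$
For $|\operatorname{Re}z|<k$, the two-sided Laplace transform of $w(\cdot,0)$ is therefore
$$\frac{T(z)}{\sqrt{k^2-z^2}}=\frac{U(z)+e^{-z}V(z)}{z+a},$$
where
$$U(z)=\frac{p\varphi(-z)-qe^{-a}\psi(-z)}{\sqrt{k-z}},\qquad V(z)=\frac{p\psi(z)-qe^{-a}\varphi(z)}{\sqrt{k+z}} .$$
Invert along a vertical line with $-a<\operatorname{Re}z<k$. For $0<x<1$, close the contour to the left for $U$ and to the right for $V$. This gives $w(x,0)=U(-a)e^{-ax}$. Inserting (3.5) for $p$ and $q$, we find $U(-a)=\varphi(a)\varphi(-a)-\psi(a)\psi(-a)=1$. $\square$

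### 3.3. Estimates

The comparison function for $P$ is
$$Q(y)=\sqrt y+\frac1{2\sqrt\pi}\int_1^\infty e^{-yt}t^{-3/2}dt,\qquad Q'(y)=\frac1{2\sqrt\pi}\int_0^1e^{-yt}t^{-1/2}dt\qquad(y\ge0).$$
Both $Q$ and $1/Q'$ are comparable to $\sqrt{1+y}$. Also $Q(0)^2=1/\pi$, $Q^2=y+O(e^{-y})$ and $(Q^2)'=1+O(e^{-y})$.

With $r=\sqrt y$ and $E(r)=\operatorname{erf}r$ we have $Q=rE+E'/2$, so $(Q^2)'=\Phi$. Moreover,
$$\frac{d\Phi}{dr}=\frac{E'}{2r^2}\big((2r^2-1)E+rE'\big).$$
The bracket vanishes at $0$ and has derivative $4rE>0$. Thus $\Phi$ increases strictly from $2/\pi$ to $1$.

**Lemma 3.4.** *The function $\tilde\nu(t)=\nu(t)-\frac1{2\sqrt\pi}e^{-kt}t^{-3/2}$ satisfies*
$$0\le e^{kt}\tilde\nu(t)\le Ck^{-1/2}\big(e^{-2k}t^{-1/2}+e^{-2k(1-t)}(1-t)^{-1/2}\big).\tag{3.8}$$
*For $z\ge-k$,*
$$P(z)=Q(k+z)-\int_0^1e^{-zt}\tilde\nu(t)\,dt .\tag{3.9}$$
*For $|z|\le k$, the last integral and its first two derivatives are $O(k^{-1/2}e^{-k-z})$.*

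*Proof.* The term subtracted from $\nu$ is the contribution of the constant $1$ in $\varphi$. So (3.8) follows from (3.3) and $\sqrt{r-k}/(r+k)\le(r-k)^{-1/2}$. The two sides of (3.9) have the same derivative by (3.6), and both equal $\sqrt{k+z}+o(1)$ as $z\to+\infty$. The last claim follows from (3.8) and $0\le k+z\le2k$. $\square$

In particular, $s\sim p/\sqrt{\pi x}$ at the left tip and $s\sim q/\sqrt{\pi(1-x)}$ at the right tip. We call
$$R(a)=p^2+q^2$$
the *tip energy*. For $0\le a\le k$, Lemma 3.4 gives
$$\begin{gathered}p^2=k+a+O(e^{-k}),\qquad P'(a)\le Ck^{-1/2},\qquad q=Q(\tau)+O(k^{-1/2}),\\ R=2k+O(e^{-\tau}),\qquad\partial_\tau R=\Phi(\tau)-1+O(k^{-1/2}).\end{gathered}\tag{3.10}$$

## 4. Monotonicity of the tip energy

Let $Z=P^2$. The main step is to show that $Z$ is the Laplace transform of a distribution whose density changes sign exactly once.

**Proposition 4.1.** *For every $k>0$ we have $Z''+Z'>1$ on $\mathbb R$.*

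*Proof.* Write $Z=f_1^2+2e^{-z}f_1f_2+e^{-2z}f_2^2$. The functions $f_1^2-z$ and $f_1f_2$ are bounded, and $f_2^2=O(1/|z|)$. Let $m_\pm=-[2f_1f_2]_\pm$; these are bounded functions.

The function $f_2$ is purely imaginary on the right cut, and $f_1$ is purely imaginary on the left cut. Since $Z$ is real on both cuts,
$$[f_1^2]_+=e^{-r}m_+,\qquad[f_1^2]_-=[f_2^2]_+=0,\qquad[f_2^2]_-=e^{-r}m_- .$$
On the right cut we also have $\operatorname{Re}f_1=P$, so $m_+=2\beta P>0$.

Apply (3.4) to $f_1^2-z$, $2f_1f_2$ and $f_2^2$. With real constants $c_0,c_1$, this yields
$$\begin{aligned}Z(z)={}&z+c_0+c_1e^{-z}-\int_k^\infty m_+\Big(\frac{e^{-z}-e^{-r}}{r-z}-e^{-z}\frac{1-e^{-r}}r\Big)dr\\&+e^{-z}\int_k^\infty m_-\Big(\frac{1-e^{-r-z}}{r+z}-\frac{1-e^{-r}}r\Big)dr .\end{aligned}$$
Equivalently,
$$Z(z)=z+c_0+c_1e^{-z}+\int_0^2(e^{-zt}-e^{-z})G(t)\,dt,\tag{4.1}$$
where
$$G(t)=-\int_k^\infty m_+e^{-r(1-t)}dr\quad(t<1),\qquad G(t)=\int_k^\infty m_-e^{-r(t-1)}dr\quad(t>1).$$
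Fubini's theorem applies because $m_\pm$ are bounded and $e^{-zt}-e^{-z}=O(|t-1|)$. In particular, $(t-1)G$ is bounded, and $G<0$ on $(0,1)$.

On $(1,2)$ we determine the sign of $G$ in another way. By (3.6), $P$ is the Laplace transform of a distribution $g$ supported in $[0,1]$, which away from $0$ is the function $-\nu$ extended by zero. So $Z$ is the transform of $g*g$. By (4.1) and uniqueness of the transform, $g*g=G$ on $(1,2)$. On this interval the convolution does not involve $g$ near $0$, and hence
$$G(t)=\int_{t-1}^1\nu(t')\,\nu(t-t')\,dt'>0\qquad\text{for almost all }t\in(1,2).$$

The operator $\partial_z^2+\partial_z$ annihilates $1$ and $e^{-z}$. Applying it to (4.1) gives
$$Z''+Z'-1=\int_0^2t(t-1)G(t)e^{-zt}\,dt>0.\qquad\square$$

**Theorem 4.2.** *For every $k>0$ and $0\le a\le k$,*
$$R'(a)\ge4k\,\psi(0)\sinh a .$$

*Proof.* Let $Y=Z'-1$. Differentiating (3.5) and using (3.2) at $z=0$, we obtain
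$$Y(0)=-2k\big(\varphi(0)+\psi(0)\big)\big(\psi(0)+\varphi'(0)-\psi'(0)\big).$$
By (3.1) and Lemma 3.1, $\varphi'(0)-\psi'(0)=\int_k^\infty\omega(\varphi-\psi)r^{-2}dr>0$. Thus $Y(0)\le-2k\psi(0)$.

By Proposition 4.1, $e^zY(z)$ is increasing. Hence $Y(a)\ge e^{-a}Y(0)$ and $Y(-a)\le e^aY(0)$. Therefore
$$R'(a)=Y(a)-Y(-a)\ge-2Y(0)\sinh a.\qquad\square$$

## 5. The optimal angles

### 5.1. Expansion of the cost

Let $e_0(x)=(\pi x)^{-1/2}$, $e_1(x)=e_0(1-x)$ and $\ell=\pi\langle e_0,e_0\rangle_\delta$. We have $F_\delta e_0\le C\delta^{-1/2}$ everywhere, and $F_\delta e_0=e_0\,(1+O(\delta/x))$ for $x\ge2\delta$. Thus $\ell=\Lambda+O(1)$. Define
$$W(a)=\int_0^1\big(s^2-p^2e_0^2-q^2e_1^2\big)dx+k^2-a^2 .$$

**Lemma 5.1.** *For $|a|\le k$,*
$$J_\delta=\frac\ell\pi R+W+E_\delta .\tag{5.1}$$
*All terms are even in $a$. For $j\le2$ we have $|\partial_a^jW|\le Ck^3$ and $|\partial_a^jE_\delta|\le Ck^3\delta^{1/2}$.*

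*Proof.* Replacing $a$ by $-a$ replaces $s(x)$ by $s(1-x)$, which gives the parity.

By (3.8), the function $e^{at}\nu(t)-\frac1{2\sqrt\pi}t^{-3/2}$ and its first two $a$-derivatives are bounded by $Ck\,(t(1-t))^{-1/2}$. So $\partial_a^j(N_a-e_0)$ has norm at most $Ck$ in $C^{1/2}[0,1]$. By Lemma 3.4, $|P^{(j)}|\le C\sqrt k$ on $[-k,k]$. Hence
$$s=pe_0+qe_1+\varrho,\qquad\|\partial_a^j\varrho\|_{C^{1/2}}\le Ck^{3/2}.$$
Since $F_\delta$ is symmetric,
$$\Big|\langle f,g\rangle_\delta-\int_0^1fg\Big|\le\|f\|_{L_1}\|F_\delta^2g-g\|_{L_\infty}\le C\delta^{1/2}\|f\|_{L_1}\|g\|_{C^{1/2}} .$$
This also gives $\langle e_0,e_1\rangle_\delta=\int e_0e_1+O(\delta^{1/2})$. Indeed, split each $e_i$ into a Lipschitz function and a part supported within distance $1/4$ of its tip. The two singular parts do not interact when $\delta<1/4$, and the claim is trivial for $\delta\ge1/4$.

Inserting the decomposition of $s$ into (2.4) and expanding proves the lemma. $\square$

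### 5.2. Arbitrary Péclet numbers

*Proof of Theorem 2.1.* 1) We have $J_1=S(a)^2$, where $S(a)=\int_0^1s\,dx$ is positive and even. Fix $x_0\in(0,1)$. The function $\partial_a^2(e^{ax_0}w)$ solves the same equation as $w$, vanishes at infinity, and equals $(x-x_0)^2e^{-a(x-x_0)}$ on $B$. It is therefore positive off $B$ and zero at $(x_0,0)$.

By Hopf's lemma, its normal derivative at that point is positive. By the jump relations, this derivative is $-\partial_a^2s(x_0)$. Thus $S''<0$. Since $S'(0)=0$, the function $S$ decreases strictly in $a\in[0,k]$.

2) Theorem 4.2, (3.3) and Lemma 5.1 give
$$\partial_aJ_\delta\ge\big(c\,\ell\,k^{-1/2}e^{-k}-Ck^3\big)\,a\qquad(0\le a\le k).$$
The bracket is positive under the stated condition. $\square$

### 5.3. Large Péclet numbers

**Lemma 5.2.** *For $k\ge2$ and $0\le\tau\le k$,*
$$W=k^2-a^2+p^2\int_0^1\frac{Q(\tau x)^2-1/\pi}x\,dx+O\big((1+\tau)\log k\big),$$
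*and the $\tau$-derivative of the remainder obeys the same bound.*

*Proof.* Put $y=1-x$. By (3.7) and (3.9), $s=ps_0+s_1$, where
$$s_0(x)=x^{-1/2}Q(\tau x),\qquad s_1(x)=qN_{-a}(y)-p\int_0^xe^{at}\tilde\nu(t)\,dt .$$
From (3.8) we get
$$N_{-a}(y)\le Cy^{-1/2}e^{-ky},\qquad|N_{-a}(y)-e_1(x)|\le C\sqrt k,\qquad\int_0^xe^{at}\tilde\nu\le Ck^{-1}e^{-ky}.$$
The $\tau$-derivatives of these three expressions obey the same bounds. Consequently, for $j=0,1$,
$$|\partial_\tau^js_0|\le C\sqrt{\frac{1+\tau}x},\qquad|\partial_\tau^js_1|\le C\sqrt{\frac{1+\tau}y}\,e^{-ky},\qquad|\partial_\tau^j(s_1-qe_1)|\le C\sqrt{k(1+\tau)} .$$

The remainder in the lemma is $2p\int s_0s_1+\int(s_1^2-q^2e_1^2)$. The first term and its derivative are $O(1+\tau)$. For the second, use the last two bounds on $y<1/k$, which gives $O(1+\tau)$. On $y>1/k$, the integrand and its derivative are $O((1+\tau)/y)$. $\square$

*Proof of Theorem 2.2.* Part 3) follows from Theorem 2.1. In the rest of the proof, $k$ is large and we regard $J_\delta$ as a function of $\tau\in[0,k]$.

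*Step 1: estimates for $\Lambda\ge k^{1/4}$.* Here $E_\delta$ and $\partial_\tau E_\delta$ tend to zero as $k\to\infty$. By (3.10) and Lemmas 5.1 and 5.2,
$$\frac1{2k}\partial_\tau J_\delta=\Theta_{\Lambda/\mathrm{Pe}}(\tau)+o\Big(1+\frac\Lambda k\Big)\qquad\text{uniformly for }0\le\tau\le\sqrt k .\tag{5.2}$$
The integral in Lemma 5.2 is nonnegative and vanishes at $\tau=0$. Since $k^2-a^2\ge k\tau$, we also have
$$J_\delta(\tau)-J_\delta(0)\ge k\tau-C(1+\tau)\log k-C\Lambda .\tag{5.3}$$
If $\Lambda/k$ is bounded, this is positive for $\tau\ge\sqrt k$, so all minimizers lie in $[0,\sqrt k]$.

The function $\Theta_\lambda$ is strictly increasing, tends to $2$, and satisfies
$$\Theta_\lambda(0)=\frac{\pi-2}{\pi^2}(\lambda_*-\lambda).$$
Thus (5.2) proves part 1) when $\Lambda\ge k^{1/4}$. It also shows that minimizers $\tau^*$ converge to $\tau_\lambda$ when $\Lambda/\mathrm{Pe}\to\lambda\in(\lambda_*,\infty)$. Since $\tau=k(1-\cos\mu)$, this gives the stated asymptotics of $\mu^*$.

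*Step 2: part 2).* By (5.2), $\partial_\tau J_\delta(0)<0$, so the aligned position is a strict local maximizer.

We have $Q(y)^2-1/\pi=y+O(\min\{y,1\})$. Lemma 5.2 therefore gives $W=2(k^2-a^2)+O(k\log k)$. Compare $a=\varepsilon k$ with $a=0$. By (3.10) and $\Lambda\le e^{(1-2\varepsilon)k}$,
$$J_\delta\big|_{a=\varepsilon k}-J_\delta\big|_{a=0}=-2\varepsilon^2k^2+O(k\log k)+O\big(\Lambda e^{-(1-\varepsilon)k}\big)<0 .$$
So the broadside position is not optimal either.

*Step 3: part 1) for $\Lambda\le k^{1/4}$.* Write $s=pA+qN_{-a}(1-x)$ with $A=q+N_a(x)$. The second summand is positive and increases with $\tau$. By (3.6),
$$\partial_\tau A=\int_0^xte^{at}\nu(t)\,dt\ge\sqrt x\,Q'(\tau x)\ge\sqrt x\,Q'(\tau).$$
Since $P'(a)/p\le C/k$, it follows that
$$\partial_\tau s\ge-\frac Ck\,s+pQ'(\tau)\sqrt x .$$
By (3.7) and (3.8), $pq\le s\le pe_0+qe_1+C\sqrt{k(1+\tau)}$. With (3.10), this gives
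$$ck(1+\tau)\le\langle s,s\rangle_\delta\le Ck(1+\tau+\Lambda).\tag{5.4}$$
The operator $F_\delta$ preserves positivity, and the last term of (2.4) is nondecreasing in $\tau$. Hence
$$\tfrac12\partial_\tau J_\delta\ge\langle s,\partial_\tau s\rangle_\delta\ge\tfrac23p^2qQ'(\tau)-\frac Ck\langle s,s\rangle_\delta\ge ck-C(1+\tau+\Lambda).$$
This is positive for $\tau\le\sqrt k$. For $\tau\ge\sqrt k$, (5.4) gives $J_\delta(\tau)\ge ck^{3/2}>Ck^{5/4}\ge J_\delta(0)$. $\square$

**Remark 5.3.** Theorem 2.2 is consistent with the alignment seen in [8]. At large Péclet numbers, a window tied to the mesh would have to be exponentially small before alignment is lost. Alignment on several practical meshes therefore says nothing about the limit $\delta\to0$. We make no claim about the particular five-blade configuration computed there. $\Diamond$

## 6. An application: a smooth blade without smoothing

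We introduce elliptic coordinates by $x+iy=\frac12+\frac12\cosh(\xi+i\eta)$, with scale factor $h=\frac12(\sinh^2\xi+\sin^2\eta)^{1/2}$. The set $B_d=\{\xi\le d\}$ is an elliptic blade of thickness $\sinh d$. Let $\Omega_L$ be the concentric disc of radius $L$, and let $u$ solve
$$-\Delta u+b\cdot\nabla u=0\ \text{ in }\Omega_L\setminus B_d,\qquad u=0\ \text{ on }\partial B_d,\qquad u=1\ \text{ on }\partial\Omega_L .$$
Denote by $J^{\rm Id}$ and $J^{\rm mean}$ the cost $\frac12\int_{\partial B_d}|F\partial_nu|^2$ when $F$ is the identity and the mean over $\partial B_d$, respectively. The state is smooth, so both are finite.

**Theorem 6.1.** *For every $\mathrm{Pe}>0$ there are $d_0,L_0>0$ such that, for $0<d\le d_0$ and $L\ge L_0$, the cost $J^{\rm Id}$ is strictly decreasing and $J^{\rm mean}$ is strictly increasing in $\mu\in D_{\rm ad}$.*

*Proof.* The function $w_{d,L}=e^{-b\cdot\mathbf x/2}(1-u)$ solves $w_{\xi\xi}+w_{\eta\eta}=k^2h^2w$, and $\mu$ enters only through its boundary values. The function $w$ of (2.2) solves the same equation for $\xi>0$. By elliptic regularity, it and its $\mu$-derivatives are smooth up to $\xi=0$.

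Let $d\to0$ and $L\to\infty$ independently, and let $j\le2$. The boundary values of $\partial_\mu^j(w_{d,L}-w)$ tend to zero uniformly on $\partial\Omega_L$, and in $C^3$ with respect to $\eta$ on $\{\xi=d\}$. By the maximum principle and the boundary Schauder estimate, $f_{d,L}(\eta)=\partial_\xi u(d,\eta)$ converges uniformly, together with two $\mu$-derivatives, to
$$f=\sqrt{x(1-x)}\,\big(s(x)\mp k\sin\mu\big).$$
At the tips, $f(\pi)=p/\sqrt\pi$ and $f(0)=q/\sqrt\pi$.

Put $m_d=\int_0^{2\pi}h(d,\eta)^{-1}d\eta$. Then $m_d\to\infty$, and the probability measures $(m_dh)^{-1}d\eta$ converge weakly to masses $\frac12$ at $\eta=0$ and $\eta=\pi$. Therefore, in $C^2(D_{\rm ad})$,
$$\frac{J^{\rm Id}}{m_d}=\frac12\int_0^{2\pi}\frac{f_{d,L}^2}{m_dh}\,d\eta\to\frac{R(k\cos\mu)}{4\pi},\qquad J^{\rm mean}=\frac{\big(\int_0^{2\pi}f_{d,L}\,d\eta\big)^2}{2|\partial B_d|}\to S(k\cos\mu)^2 .$$
By Theorem 4.2 and $S''<0$, the derivatives of the two limits are at most $-c_k\sin2\mu$ and at least $c_k\sin2\mu$, respectively, with $c_k>0$.

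By reflection symmetry, all these functions have zero derivative at $0$ and $\pi/2$. The $C^2$-convergence thus bounds the errors in the first derivatives by $o(1)\sin2\mu$, which proves the claim. $\square$

## 7. Conclusions and Outlook

For a single flat blade in a constant field, the smoothing operator decides the optimal angle. The total flux is smallest when the blade is aligned, whereas the tip energy is smallest when it is broadside. The window weights the tip energy by $\log(1/\delta)$, and for large Péclet numbers this weight overcomes the preference for alignment at $\lambda_*\mathrm{Pe}$. The operator $F$ should therefore be chosen as part of the model.

We have not determined the transitions at moderate Péclet numbers, nor whether the optimal angle is monotone in $\delta$. Several interacting blades, non-constant fields and profiles with two different edges also remain to be studied.
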